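# On Dead Ends in Continuous Linear Programs and the Heating of Bodies of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether a control which has met its constraints up to some instant can always be continued. For programs with one scalar control and two-sided Volterra constraints of convolution type, this is so for all time-independent bounds admitting the zero control if and only if any two constraints have a common non-zero input with non-negative, non-increasing responses. The same condition decides whether the dual problem is always solvable. The criterion is applied to a smooth body heated by one furnace, with a bound on the difference between furnace and surface temperature. If the heat transfer coefficient does not depend on time, then no dead end occurs, whatever the shape of the body. Among connected bodies, only the ball keeps this property for all coefficients which are step functions of time.

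## 1. Introduction

TRÖLTZSCH [17] extended the maximum principle of GRINOLD [8] by admitting measures as Lagrange multipliers. His model problem has the constraints

$$-c\le x(t)-\int_0^t k(t,s)x(s)\,ds\le c,\qquad 0\le x(t)\le 1. \tag{1.1}$$

The duality theorems of LEVINSON [10], TYNDALL [18] and GRINOLD [7] do not cover it, and the solvability of its dual was left open. We shall admit a family of such constraints, indexed by a compact metric space $\Xi$.

*Primal problem:*

$$\int_0^T a(t)x(t)\,dt=\sup!$$

subject to $x\in L_\infty(0,T)$ and

$$-b^-_\xi\le L_\xi x(t):=x(t)-\int_0^t k_\xi(t,s)x(s)\,ds\le b^+_\xi\qquad(\xi\in\Xi) \tag{1.2}$$

almost everywhere (a.e.) on $[0,T]$.

*Dual problem:*

$$J(v):=\int_0^T\big(\langle v_t^+,b^+\rangle+\langle v_t^-,b^-\rangle\big)\,dt=\inf!$$

subject to

$$v_t(\Xi)=a(t)+\int_t^T\!\!\int_\Xi k_\xi(s,t)\,v_s(d\xi)\,ds\quad\text{a.e.} \tag{1.3}$$

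Here $v_t=v_t^+-v_t^-$ is a weakly* measurable family of signed measures on $\Xi$ with $\int_0^T\|v_t\|\,dt<\infty$. No part singular in time is allowed. For finite $\Xi$ this is the classical dual problem.

In [17] the system (1.1) describes the heating of a plate. In order to limit thermal stresses, the furnace temperature has to stay within $c$ of the surface temperature. A plate has only one surface temperature. For a body with thick and thin parts, the furnace must stay within $c$ of the hottest and of the coldest surface point at once. If these differ by $2c$ and keep drifting apart, then no admissible furnace temperature is left. *Can an admissible heating run into such a situation?* This question does not seem to have been asked.

We call a function which satisfies (1.2) on $[0,t_0]$, $0<t_0<T$, a *dead end* if it cannot be continued to a feasible function on $[0,T]$. Our main results are the following.

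- For convolution kernels, Theorem 3.1 characterizes the systems which have no dead ends for any bounds $b^+>0$, $b^-\ge0$. On the half-line the condition says that the quotient of any two transfer functions is a quotient of Bernstein functions.
- If the heat transfer coefficient is independent of time, then no smooth body has dead ends (Theorem 4.1). The spread of the surface temperature stays below $2c$ by a margin independent of the horizon. There is no margin common to all bodies if two components are allowed.
- Every connected smooth body other than a ball has dead ends for a suitable coefficient which drops once during the process (Theorem 4.2).

Dead ends also decide when the measures of [17] are needed. They are absent exactly if the dual problem is solvable for all objectives and all horizons (Theorem 2.1).

Integrable multipliers for mixed constraints have been obtained under sign conditions by BERGOUNIOUX and TRÖLTZSCH [1]. RÖSCH and TRÖLTZSCH [13] and CASAS and TRÖLTZSCH [2] obtain them under conditions on the almost active sets of the optimal solution. Without regularity conditions, measures appear in the Dubovitskii–Milyutin theory; see DMITRUK and OSMOLOVSKII [6]. For the heating problem we need no hypothesis on the solution, although one control has to serve a continuum of two-sided constraints.

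The idea behind Theorem 2.1, that singular multipliers belong to induced constraints, is due to ROCKAFELLAR and WETS [12] in stochastic programming. Its error bound is of the type of HOFFMAN [9]. For finite-dimensional systems, dead ends are related to the recoverable regions of [14]. The necessity part of Theorem 3.1 is akin to the theorem of COURRÈGE [4] on the positive maximum principle.

## 2. Dead ends and the maximum principle

Let $1<q<\infty$, $1/p+1/q=1$ and $a\in L_q(0,T)$. We assume throughout:

**(A1)** $k$ is a Borel function with $|k_\xi(t,s)|\le\kappa(t-s)$, where $\kappa\in L_q(0,T)$. The function $k_\xi(t,\cdot)$, extended by zero for $s>t$, depends continuously on $(t,\xi)$ in $L_1(0,T)$.

**(A2)** $b^+$ and $b^-$ are continuous on $\Xi$, with $b^+>0$ and $b^-\ge0$.

By $*$ we denote convolution on $[0,T]$, and we put $\rho:=\kappa+\kappa*\kappa+\dots\in L_1(0,T)$. For non-negative $f,g\in L_1(0,T)$,

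$$f\le g+\kappa*f\quad\text{implies}\quad f\le g+\rho*g. \tag{2.1}$$

Write $L_\xi=I-K_\xi$ and

$$\overline x(t):=\min_\xi\big(b_\xi^++K_\xi x(t)\big),\qquad \underline x(t):=\max_\xi\big(-b_\xi^-+K_\xi x(t)\big),\qquad e_x:=\overline x-\underline x .$$

These functions are continuous and depend only on the past of $x$, and $e_x(0)>0$. Feasibility means $\underline x\le x\le\overline x$ a.e. By (2.1), the functions feasible on intervals $[0,t]$ are uniformly bounded, so their *widths* $e_x$ are equicontinuous. The feasible set contains $0$ and is weakly compact in $L_p$. Hence the primal problem has a maximal value $\mu$.

Let $Z:=\{z\in C(\Xi):-b^-\le z\le b^+\}$, and regard $L$ as an operator from $L_p(0,T)$ into $Y:=L_p(0,T;C(\Xi))$. The *violation* of $x$ is

$$V_x(t):=\operatorname{dist}(Lx(t),Z)=\max\{0,\ x(t)-\overline x(t),\ \underline x(t)-x(t)\}.$$

The space $Y^*$ consists of the weakly* measurable $v$ with $\|v_t\|\in L_q$ (see [3]). Equation (1.3) reads $L^*v=a$, and $J(v)=\int_0^T\sup_{z\in Z}\langle v_t,z\rangle\,dt$. Thus $J(v)\ge\mu$ for every solution of (1.3).

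There is no duality gap. Indeed, the function

$$\Phi(\zeta):=\sup\Big\{\int_0^T ax\,dt:\ x\in L_p,\ Lx(t)+\zeta(t)\in Z\text{ a.e.}\Big\}$$

is concave on $Y$. It is upper semicontinuous, since by (2.1) the competing $x$ remain bounded in $L_p$ when $\zeta$ remains bounded. The Fenchel–Moreau theorem gives $\mu=\Phi(0)=\inf\{J(v):v\in Y^*,\ L^*v=a\}$. Consequently, a feasible $x^0$ and a solution $v$ of (1.3) are both optimal if and only if

$$\langle v_t,Lx^0(t)\rangle=\max_{z\in Z}\langle v_t,z\rangle\quad\text{a.e.} \tag{2.2}$$

**Lemma 2.1:** *Let $F(t,r,s)$ be measurable in $t$, bounded for $r=s=0$, and Lipschitz in $(r,s)$ with constant $1$ for the maximum norm. Then the equation $y=F(t,\underline y,\overline y)$ has a unique solution $y\in L_\infty$. If $y'\in L_\infty$ and $f:=|y'-F(t,\underline{y'},\overline{y'})|$, then $|y-y'|\le f+\rho*f$.*

Proof: Both $|\overline y-\overline{y'}|$ and $|\underline y-\underline{y'}|$ are at most $\kappa*|y-y'|$. So the right-hand side is a contraction for the norm $\operatorname{ess\,sup}e^{-\lambda t}|y(t)|$ with large $\lambda$. The estimate follows from (2.1). ∎

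We shall use the lemma with $\pi(x;r,s):=\max\{r,\min\{x,s\}\}$. For $r\le s$ this is the projection of $x$ onto $[r,s]$. If $x$ is feasible on $[0,t_0]$, then by uniqueness the solution of

$$y=\pi(x;\underline y,\overline y) \tag{2.3}$$

coincides with $x$ on $[0,t_0]$.

**Lemma 2.2:** *Suppose that $\underline y<y<\overline y$ a.e. on $(0,T')$ and $e_y(T')=0$. Then there is an $a\in L_q(0,T')$ for which the dual problem with horizon $T'$ has no optimal solution.*

Proof: Let $\xi$ attain $\overline y(T')$, let $\eta$ attain $\underline y(T')$, and put $a:=k_\eta(T',\cdot)-k_\xi(T',\cdot)$. Every $x$ feasible on $[0,T']$ has $e_x(T')\ge0$ by continuity. Hence $\int_0^{T'}ax\,dt\le b^+_\xi+b^-_\eta$, with equality for $x=y$. So $y$ is optimal and the optimal value is positive. Since $Ly(t)$ is an interior point of $Z$ for almost all $t$, condition (2.2) would force $v=0$. But $J(0)=0$. ∎

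**Theorem 2.1:** *Under (A1), (A2) the following statements are equivalent.*

(i) *There is no dead end.*

(ii) *For every $x\in L_\infty$ there is a feasible $y$ with $|y-x|\le V_x+\rho*V_x$ a.e.*

(iii) *For every horizon $T'\le T$ and every $a\in L_q(0,T')$ the dual problem has an optimal solution.*

*In this case the dual solution can be chosen such that*

$$\|v_t\|\le A(t):=|a(t)|+\int_t^{T'}\rho(s-t)|a(s)|\,ds\quad\text{a.e.} \tag{2.4}$$

Proof: (i) ⇒ (ii). Let $0<2\varepsilon<e_x(0)$. Starting at $t=0$, define $y$ by the feedback (2.3) until $e_y$ has fallen to $\varepsilon$. Up to this time $y$ is feasible. By (i) it has a feasible continuation, which we follow until $e_y$ has risen to $2\varepsilon$. Then we return to (2.3), and so on. By equicontinuity, $T$ is reached after finitely many changes.

The resulting $y$ is feasible and differs from $\pi(x;\underline y,\overline y)$ by at most $2\varepsilon$. Therefore

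$$|y-x|\le2\varepsilon+\max\{0,x-\overline y,\underline y-x\}\le2\varepsilon+V_x+\kappa*|y-x| .$$

Now apply (2.1) and take a weak limit point as $\varepsilon\to0$.

(ii) ⇒ (iii). Property (ii) passes to shorter horizons, so let $T'=T$. It yields

$$\int_0^Tax\,dt\le\mu+\Psi(Lx),\qquad \Psi(z):=\int_0^TA(t)\operatorname{dist}(z(t),Z)\,dt,$$

for $x\in L_\infty$, and by density for $x\in L_p$. Thus an optimal $x^0$ minimizes $\Psi(Lx)-\int ax\,dt$ on $L_p$. The functional $\Psi$ is convex and continuous on $Y$. By the chain rule for subdifferentials there is a $v\in Y^*$ with $L^*v=a$ and

$$\langle v,z-Lx^0\rangle\le\Psi(z)\qquad(z\in Y).$$

Functions $z$ with values in $Z$ give $J(v)\le\mu$, so $v$ is optimal. The choice $z=Lx^0+\zeta$ gives $\langle v,\zeta\rangle\le\int A(t)\|\zeta(t)\|\,dt$ for all $\zeta\in Y$, which is (2.4).

(iii) ⇒ (i). Let $x$ be feasible on $[0,t_0]$, and extend it by zero. For $0<\varepsilon<1$ solve

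$$y=(1-\varepsilon)\pi(x;\underline y,\overline y)+\varepsilon(\underline y+\overline y)/2 .$$

As long as $e_y>0$ we have $\underline y<y<\overline y$. By Lemma 2.2 and (iii), $e_y$ cannot have a first zero. Hence $y$ is feasible on $[0,T]$. As $\varepsilon\to0$, Lemma 2.1 shows that $y$ tends uniformly to the solution of (2.3). This solution is therefore a feasible continuation of $x$. ∎

**Corollary 1** (maximum principle): *Suppose that there is no dead end. Let $x^0$ be optimal and let $v$ be an optimal dual solution. Then, almost everywhere, $x^0(t)=\overline{x^0}(t)$ if $v_t(\Xi)>0$, and $x^0(t)=\underline{x^0}(t)$ if $v_t(\Xi)<0$. The measures $v_t^+$ and $v_t^-$ are carried by the active upper and lower constraints, respectively.*

Proof: This follows from (2.2). ∎

The dual of (1.1) need not be solvable. Take $k=a=c=1$, $T=3$ and $y(t)=1/3+2t/9$. Then

$$y(t)-\int_0^ty\,ds=(3-t-t^2)/9 .$$

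All constraints are strict for $t<3$, and $e_y(3)=0$. The objective constructed in Lemma 2.2 is $a=1$.

## 3. The dual problem for convolution kernels

Now let $k_\xi(t,s)=k_\xi(t-s)$. We work in the commutative convolution algebra $\mathcal A$ of the measures $\sigma\delta_0+f\,dt$ on $[0,T]$, where $\sigma\in\mathbf R$ and $f\in L_1(0,T)$. The operator $L_\xi$ acts on $\mathcal A$ as multiplication by the invertible element $\delta_0-k_\xi$. Let $\mathcal D\subset\mathcal A$ be the cone of all elements for which $\sigma\ge0$ and $f$ is non-negative and non-increasing. We introduce the condition

**(M)** *For any $\xi,\eta\in\Xi$ there is a non-zero $g\in\mathcal A$ with $L_\xi g\in\mathcal D$ and $L_\eta g\in\mathcal D$.*

Equivalently, there are $h_1,h_2\in\mathcal D$, not both zero, with

$$L_\xi h_1=L_\eta h_2 . \tag{3.1}$$

The correspondence is $h_1=L_\eta g$, $h_2=L_\xi g$. In particular, neither $h_1$ nor $h_2$ is zero.

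**Theorem 3.1:** *For convolution kernels satisfying (A1) the following statements are equivalent.*

(a) *For all bounds satisfying (A2) there is no dead end.*

(b) *For all bounds satisfying (A2) and all $a\in L_q(0,T)$ the dual problem has an optimal solution.*

(c) *Condition (M) holds.*

*If (M) fails, then (a) and (b) fail even with strictly positive bounds $b^\pm$.*

Proof: By Theorem 2.1, (a) implies (b).

*Step 1: (M) implies (a).* It suffices to show that the solution of (2.3) is feasible for every $x\in L_\infty$. By Lemma 2.1 it depends continuously on $x$ in the norm of $L_p$. We may therefore assume that $x$ is Lipschitz with constant $\ell$ and that $x(0)=0$. For $\varepsilon>0$ let $y$ solve

$$y=\pi\big(x;\underline y,\ \overline y+\varepsilon\max\{t,0\}\big).$$

If $x$ and $y$ are extended by zero, this equation also holds for $t<0$. Since the kernels are of convolution type, $D(t):=|y(t)-y(t-\delta)|$ satisfies $D\le(\ell+\varepsilon)\delta+\kappa*D$. By (2.1), $y$ is Lipschitz, and so are all $L_\xi y$.

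Suppose that $e_y(t)+\varepsilon t$ has a first zero $t_1>0$. Let $\xi$ attain $\overline y(t_1)$ and let $\eta$ attain $\underline y(t_1)$. Then

$$P:=b_\xi^++\varepsilon t-L_\xi y,\qquad Q:=b^-_\eta+L_\eta y$$

are Lipschitz, non-negative on $[0,t_1]$, and zero at $t_1$. By (3.1) the terms containing $y$ cancel in

$$h_1*P+h_2*Q=h_1*(b^+_\xi+\varepsilon t)+h_2*b^-_\eta . \tag{3.2}$$

Consider the increments of both sides over $[t_1-\delta,t_1]$, where $\delta<t_1/2$. On the right the increment is at least $\varepsilon\delta\,h_1([0,t_1/2])$. Here $h_1([0,t_1/2])>0$, since $h_1$ is a non-zero element of $\mathcal D$.

On the left write $h_1=\sigma\delta_0+f\,dt$. The increment of $h_1*P$ equals

$$-\sigma P(t_1-\delta)+\int_0^\delta f(s)P(t_1-s)\,ds+\int_\delta^{t_1}\big(f(s)-f(s-\delta)\big)P(t_1-s)\,ds .$$

The first and third terms are non-positive. The second is $o(\delta)$, because $P(t_1-s)=O(s)$ and $f$ is integrable. The same holds for $h_2*Q$. For small $\delta$ this contradicts (3.2).

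Hence $e_y+\varepsilon t>0$ and $\underline y\le y\le\overline y+\varepsilon t$ on $[0,T]$. Letting $\varepsilon\to0$, we find that the solution of (2.3) is feasible.

*Step 2: a separation argument.* Suppose that (M) fails for the pair $\xi,\eta$. Define an operator $M$ on $C[0,T]$ by

$$Mg(t):=\frac1{T-t}\int_t^Tg(s)\,ds\quad(t<T),\qquad Mg(T):=g(T).$$

We claim that some $f\in C[0,T]$ satisfies $ML_\xi f>0$ and $-ML_\eta f>0$ on $[0,T]$.

Otherwise the subspace of all pairs $(ML_\xi f,-ML_\eta f)$ misses the open cone of positive pairs in $C[0,T]^2$. By the separation theorem there are non-negative measures $m_1,m_2$, not both zero, with

$$\int ML_\xi f\,dm_1=\int ML_\eta f\,dm_2\qquad(f\in C[0,T]).$$

By Fubini's theorem, $\int Mg\,dm_i=(h_i*g)(T)$, where $h_i$ has the atom $m_i(\{T\})$ at $0$ and the density

$$s\mapsto\int_{[0,T-s]}\frac{m_i(dt)}{T-t}.$$

This density is non-increasing, and $h_i$ has the same mass as $m_i$. So $h_1,h_2$ belong to $\mathcal D$, are not both zero, and satisfy (3.1). This contradiction proves the claim.

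*Step 3: construction of the bounds.* Put $x:=1*f$, $y_1:=L_\xi x$ and $y_2:=-L_\eta x$. By Step 2, the $y_i$ are continuously differentiable, with

$$y_i(0)=0,\qquad y_i'(T)>0,\qquad y_i(t)<y_i(T)\ \text{ for }t<T.$$

Hence every $t_0\le T$ close enough to $T$ has the following property: $y_i(t)<y_i(t_0)$ for $t<t_0$, and $y_i(t)>y_i(t_0)$ for $t>t_0$. For such a $t_0$ define

$$b^+_\zeta:=\max_{[0,t_0]}L_\zeta x+\operatorname{dist}(\zeta,\xi),\qquad b^-_\zeta:=\max_{[0,t_0]}(-L_\zeta x)+\operatorname{dist}(\zeta,\eta).$$

These bounds are continuous and strictly positive. Moreover, $\underline x<x<\overline x$ on $[0,t_0)$ and $e_x(t_0)=0$. For $t_0=T$, Lemma 2.2 shows that (b) fails.

For $t_0<T$, suppose that $x+r$ is feasible and $r=0$ on $[0,t_0]$. Then for almost all $t>t_0$

$$L_\xi r(t)\le y_1(t_0)-y_1(t)<0,\qquad L_\eta r(t)\ge y_2(t)-y_2(t_0)>0 .$$

Thus $K_\eta r<r<K_\xi r$ there, and $|r|\le\kappa*|r|$. By (2.1) we get $r=0$, which contradicts the strict inequalities. So the restriction of $x$ to $[0,t_0]$ is a dead end. ∎

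Condition (M) holds with the step input $g=1$ if $k_\xi\ge0$ and $\int_0^Tk_\xi\,dt\le1$ for all $\xi$. It holds with the impulse $g=\delta_0$ if all $k_\xi$ are non-positive and non-decreasing. Since (1.1) corresponds to the two kernels $0$ and $k$, its dual is always solvable for a convolution kernel $k$ of either kind.

Recall that the *Bernstein functions* are exactly the functions $\lambda\hat h(\lambda)$, where $\hat h$ is the Laplace transform of $h=\sigma\delta_0+f\,dt$, with $\sigma\ge0$ and $f\ge0$ non-increasing and locally integrable on $[0,\infty)$ [15: Chapter 3].

**Corollary 2:** *Let the kernels be given on $(0,\infty)$ and satisfy (A1) on bounded intervals, and let $\hat\kappa(\lambda)<\infty$ for large $\lambda$. There is no dead end for any horizon and any bounds satisfying (A2) if and only if, for all $\xi,\eta$, the function*

$$\frac{1-\hat k_\xi(\lambda)}{1-\hat k_\eta(\lambda)}$$

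*is, for large $\lambda$, a quotient of two non-zero Bernstein functions.*

Proof: Such a representation is the Laplace transform of (3.1) on $[0,\infty)$, and it gives (M) for every $T$.

Conversely, take solutions of (3.1) for $T=1,2,\dots$, normalized so that $h_1+h_2$ has mass $1$ on $[0,1]$. Their densities are non-increasing and bounded by $\max\{1,1/s\}$. A vague limit point is therefore a non-zero pair of the required form on $[0,\infty)$. Testing with continuous functions of compact support shows that it satisfies (3.1). ∎

## 4. Application to a parabolic boundary control problem

Let $\Omega\subset\mathbf R^n$ be a bounded open set with smooth boundary $\Gamma$ and outer normal $\nu$. It may have several components. In this section $x$ is the space variable and $u(t)$ is the control. We consider

$$w_t=\Delta w\ \text{ in }\Omega,\qquad w(0,\cdot)=0,\qquad \partial_\nu w=\alpha\,(u(t)-w)\ \text{ on }\Gamma, \tag{4.1}$$

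with the constraints

$$|u(t)-w(t,\xi)|\le c\quad(\xi\in\Gamma),\qquad 0\le u(t)\le1, \tag{4.2}$$

where $c>0$. The coefficient $\alpha$ is either a smooth positive function on $\Gamma$ or a positive step function of $t$. By symmetry, the plate of [17] is the case $\Omega=(-1,1)$ with constant $\alpha$.

The Green function $G$ of (4.1) is non-negative and, for $t>s$, continuous up to the boundary. By the maximum principle it is bounded by the Neumann heat kernel. On bounded time intervals that kernel is at most $Ct^{-n/2}\exp(-|x-y|^2/Ct)$ [5: Section 3.2]. The generalized solution of (4.1) is $w(t,x)=\int_0^tk_x(t,s)u(s)\,ds$, where

$$0\le k_x(t,s):=\int_\Gamma G(t,x;s,y)\,\alpha\,dS_y\le C(t-s)^{-1/2}.$$

Thus (4.2) has the form (1.2). The index set consists of $\Gamma$, where $b^\pm=c$, and one isolated point, where $k=0$, $b^+=1$ and $b^-=0$. Assumption (A2) holds, and (A1) holds for every $q<2$.

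If $0\le u\le1$, then $0\le w\le1$. Writing $\operatorname{osc}_\Gamma=\max_\Gamma-\min_\Gamma$, we obtain

$$e_u(t)\ge\min\{1,\ c,\ 2c-\operatorname{osc}_\Gamma w(t,\cdot)\}. \tag{4.3}$$

**Theorem 4.1:** *Suppose that $\alpha$ does not depend on time.*

(a) *The system (4.1), (4.2) has no dead end, for any $c$ and $T$.*

(b) *There is a $\theta=\theta(\Omega,\alpha)>0$, independent of $c$ and $T$, such that every admissible control satisfies*

$$\operatorname{osc}_\Gamma w(t,\cdot)\le2(1-\theta)c\qquad(0\le t\le T).$$

(c) *No $\theta>0$ serves for all $\Omega$. This is so already for $n=3$, $\alpha=1$ and sets $\Omega$ with two components.*

Proof: (a) Let $h(t,x)$ solve the heat equation with $h(0,\cdot)=1$ and $\partial_\nu h+\alpha h=0$. Then $1-h$ is the state belonging to $u=1$. The kernels are of convolution type, with $k_x(t)=-h_t(t,x)\ge0$. So $L_\xi1=h(\cdot,\xi)=:h_\xi$ is positive and non-increasing. Condition (M) holds with $g=1$, and Theorem 3.1 applies.

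(b) Fix $\xi,\eta\in\Gamma$, and put $P:=c-L_\xi u\ge0$ and $Q:=c+L_\eta u\ge0$. Then

$$P+Q=2c+w(\cdot,\xi)-w(\cdot,\eta).$$

As $L_\xi$ and $L_\eta$ commute, we have $L_\eta P+L_\xi Q=c(h_\xi+h_\eta)$. This identity and its integral over $[0,t]$ read

$$P+Q=k_\eta*P+k_\xi*Q+c(h_\xi+h_\eta), \tag{4.4}$$

$$h_\eta*P+h_\xi*Q=c\int_0^t(h_\xi+h_\eta)\,ds. \tag{4.5}$$

By the strong maximum principle and Hopf's lemma, the numbers

$$m:=\min_{\xi\in\Gamma}h(2,\xi),\qquad\gamma:=\min_{x\in\overline\Omega}k_x(1)$$

are positive. For $t\le2$, (4.4) gives $P+Q\ge2cm$.

The function $k_x(1+s)$ solves the same homogeneous boundary value problem as $h(s,x)$, so $k_x(1+s)\ge\gamma h(s,x)$. For $t\ge2$, (4.4) and (4.5) therefore give

$$(P+Q)(t)\ge\gamma\,(h_\eta*P+h_\xi*Q)(t-1)\ge2c\gamma m .$$

Thus $\theta=m\min\{1,\gamma\}$ has the required property.

(c) Let $\Omega$ consist of the shell $r<|x|<D$, with $r\le1/2$ and $D\ge1$, and of a distant ball of radius $R$. Take $\xi$ on the inner wall of the shell and $\eta$ on the surface of the ball.

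The function $\tau:=\int_0^\infty h\,dt$ solves $-\Delta\tau=1$, $\partial_\nu\tau+\tau=0$. It equals $R/3$ on the surface of the ball, and on the shell it does not depend on $R$. So $\max_\Gamma\tau=R/3$ for large $R$.

Let $t_1\ge R/3$, $s>0$ and $T=t_1+s$. Put $u(t):=3ct/R$ for $t<t_1$ and $u(t):=3ct/R-c$ for $t\ge t_1$. For small $c$ we have $0\le u\le1$. On $\Gamma$,

$$u(t)-w(t,\cdot)=\frac{3c}R\int_0^th(t',\cdot)\,dt'-c\,h(t-t_1,\cdot)\in[-c,c],$$

where the last term is absent for $t<t_1$. So $u$ is admissible. As $t_1\to\infty$, the quotient $(w(T,\xi)-w(T,\eta))/c$, which does not depend on $c$, tends to

$$1-3\tau(\xi)/R+h(s,\xi)-h(s,\eta). \tag{4.6}$$

On the shell, the function $1-2r^2/|x|-(|x|^2+6t)/D^2$ is a subsolution of the problem for $h$. Hence

$$h(s,\xi)\ge1-2r-(r^2+6s)/D^2.$$

On the ball, let $y$ be the distance to the tangent plane at $\eta$. The half-space solution

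$$H=\operatorname{erf}\Big(\frac y{2\sqrt t}\Big)+e^{y+t}\operatorname{erfc}\Big(\frac y{2\sqrt t}+\sqrt t\Big)$$

satisfies $0\le H_y\le H$, so it is a supersolution. Hence $h(s,\eta)\le e^s\operatorname{erfc}\sqrt s\le(\pi s)^{-1/2}$.

Choosing $s$ large, $r$ small, $D$ large and $R$ large, in this order, we bring (4.6) arbitrarily close to $2$. ∎

**Corollary 3:** *Let $\alpha$ be independent of time, let $z\in L_2(\Omega)$, and let $u^0$, with state $w^0$, minimize $\int_\Omega(w(T,x)-z(x))^2dx$ subject to (4.1), (4.2). Put*

$$a(t):=\int_\Omega\big(z(x)-w^0(T,x)\big)k_x(T-t)\,dx .$$

*Then the dual problem has an optimal solution $v$ with $\|v_t\|\in L_q(0,T)$ for all $q<2$, and $\|v_t\|$ is bounded if $z$ is bounded. For almost all $t$ the measure $v_t$ has one sign, and*

$$u^0(t)=\begin{cases}\min\{1,\ \min_\Gamma w^0(t,\cdot)+c\}&\text{if }v_t(\Xi)>0,\\ \max\{0,\ \max_\Gamma w^0(t,\cdot)-c\}&\text{if }v_t(\Xi)<0.\end{cases}$$

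Proof: By the first order optimality condition, $u^0$ solves the primal problem with this $a$. We have $|a(t)|\le C(T-t)^{-1/2}$. If $z$ is bounded, then so is $a$, since $\int_\Omega k_x(t)\,dx=\int_\Gamma\alpha h\,dS\le\int_\Gamma\alpha\,dS$. Now apply Theorem 2.1 and Corollary 1. By (4.3) and Theorem 4.1(b), an upper and a lower constraint are never active together, so $v_t$ has one sign. ∎

The proof of Theorem 4.1(a) uses no geometry. It rests on positivity and on the fact that the $L_\xi$ commute. If $\alpha$ changes in time, commutativity is lost and the shape becomes decisive.

**Theorem 4.2:** *Let $n\ge2$ and let $\Omega$ be connected. The system (4.1), (4.2) is free of dead ends for all positive step functions $\alpha(t)$ and all $c,T$ if and only if $\Omega$ is a ball. For every other $\Omega$ a dead end occurs for suitable $c$, $T$ and a coefficient with a single downward jump.*

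Proof: On a ball, $w$ is radial and has one boundary value $w_\Gamma(t)$. Continue an admissible control by the feedback $u=\pi(w_\Gamma;0,1)$, which has a solution by the argument of Lemma 2.1. Then $0\le w\le1$, so $u=w_\Gamma$ from then on, and the continuation is admissible.

Now let $\Omega$ not be a ball, and let $\tau$ solve $-\Delta\tau=1$ with $\tau=0$ on $\Gamma$. Denote by $N(s,x)$ the solution of the heat equation with $\partial_\nu N=0$ and $N(0,\cdot)=\tau$.

*Step 1: There is an $s_1>0$ with $\omega:=\operatorname{osc}_\Gamma N(s_1,\cdot)>0$.* Suppose not. For $\lambda>0$ the function

$$\psi:=\lambda\int_0^\infty e^{-\lambda s}N(s,\cdot)\,ds-\tau+\frac1\lambda$$

is then constant on $\Gamma$. It satisfies $\Delta\psi=\lambda\psi$ and $\partial_\nu\psi=-\partial_\nu\tau$. Therefore $-\partial_\nu\tau=C_\lambda\,\partial_\nu\psi_\lambda$ with a constant $C_\lambda$, where $\Delta\psi_\lambda=\lambda\psi_\lambda$ and $\psi_\lambda=1$ on $\Gamma$.

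We let $\lambda\to\infty$ and use a comparison with tangent balls, an idea familiar from MAGNANINI and SAKAGUCHI [11]. Fix $\xi\in\Gamma$. Take the radial solution in an interior tangent ball at $\xi$ and the decaying radial solution outside an exterior tangent ball, both with boundary value $1$. By the maximum principle, the first lies above $\psi_\lambda$ and the second lies below it. So $\partial_\nu\psi_\lambda(\xi)$ lies between their normal derivatives. By the asymptotics of the modified Bessel functions, both are $\sqrt\lambda\,(1+o(1))$.

It follows that $\partial_\nu\tau(\xi)/\partial_\nu\tau(\eta)=1$ for all $\xi,\eta\in\Gamma$. By the theorem of SERRIN [16], a bounded connected smooth domain in which $-\Delta\tau=1$ has a solution with $\tau=0$ and constant $\partial_\nu\tau$ on the boundary is a ball. This is a contradiction.

*Step 2: The first phase.* We disregard the bounds $0\le u\le1$ for the moment. Let $\alpha=\alpha_1$ and $u(t)=t$ on $[0,t_1]$. Then $U:=u-w$ satisfies

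$$U_t-\Delta U=1,\qquad\partial_\nu U+\alpha_1U=0,\qquad U(0,\cdot)=0.$$

Put $m_0:=\max\tau$ and $m_1:=\max_\Gamma|\partial_\nu\tau|$. The comparison principle gives

$$(1-e^{-t/m_0})\,\tau\le U\le\tau+m_1/\alpha_1 .$$

Let $c_0:=\omega/8$, and choose $\alpha_1$ and $t_1$ so large that $m_1/\alpha_1\le c_0$ and $m_0e^{-t_1/m_0}\le c_0$. Then $|u-w|\le c_0$ on $[0,t_1]\times\Gamma$, and

$$|w(t_1,\cdot)-(t_1-\tau)|\le c_0\quad\text{on }\overline\Omega.$$

*Step 3: The drop.* Let $\alpha=\alpha_2$ on $(t_1,T]$, where $T:=t_1+s_1$. Suppose that $u$ can be continued to $[0,T]$ with $|u-w|\le c_0$ on $\Gamma$. Then $|\partial_\nu w|\le\alpha_2c_0$ for $t>t_1$. Representing $w$ by the Neumann heat kernel, we find

$$|w(T,\cdot)-(t_1-N(s_1,\cdot))|\le c_0+C\alpha_2c_0 ,$$

where $C$ depends only on $\Omega$ and $s_1$. Take $0<\alpha_2<\min\{\alpha_1,1/C\}$. Then

$$\operatorname{osc}_\Gamma w(T,\cdot)\ge\omega-4c_0=4c_0 .$$

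The constraint, however, implies $\operatorname{osc}_\Gamma w(T,\cdot)\le2c_0$. So no such continuation exists.

After division by $t_1$, the control $u(t)=t/t_1$ satisfies (4.2) on $[0,t_1]$ with $c=c_0/t_1$, and it is a dead end. ∎

For the data of Step 3, Theorem 2.1 yields a horizon and a linear objective for which the dual problem has no optimal solution. By Lemma 2.2 and (4.3), this objective can be taken as the final temperature difference of two surface points. We do not claim such an example for the quadratic objective of Corollary 3.

Thus the heating problem with a time-independent coefficient never needs multipliers which are singular in time. For every connected body other than a ball, one suitable change of the coefficient makes them necessary for some linear objective.

## REFERENCES

[1] BERGOUNIOUX, M., and F. TRÖLTZSCH: Optimal control of linear bottleneck problems. ESAIM Control Optim. Calc. Var. 3 (1998), 235–250.

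[2] CASAS, E., and F. TRÖLTZSCH: Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers. ESAIM Control Optim. Calc. Var. 27 (2021), Article 2.

[3] CEMBRANOS, P., and J. MENDOZA: Banach Spaces of Vector-Valued Functions (Lecture Notes in Mathematics 1676). Berlin: Springer 1997.

[4] COURRÈGE, P.: Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. Séminaire Brelot–Choquet–Deny 10 (1965/66), Exposé 2.

[5] DAVIES, E. B.: Heat Kernels and Spectral Theory. Cambridge: University Press 1989.

[6] DMITRUK, A. V., and N. P. OSMOLOVSKII: Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707 (2022).

[7] GRINOLD, R. C.: Continuous programming. I: Linear objectives. J. Math. Anal. Appl. 28 (1969), 32–51.

[8] GRINOLD, R. C.: Symmetric duality for continuous linear programs. SIAM J. Appl. Math. 18 (1970), 84–97.

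[9] HOFFMAN, A. J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[10] LEVINSON, N.: A class of continuous linear programming problems. J. Math. Anal. Appl. 16 (1966), 73–83.

[11] MAGNANINI, R., and S. SAKAGUCHI: Matzoh ball soup: Heat conductors with a stationary isothermic surface. Ann. of Math. 156 (2002), 931–946.

[12] ROCKAFELLAR, R. T., and R. J.-B. WETS: Stochastic convex programming: Relatively complete recourse and induced feasibility. SIAM J. Control Optim. 14 (1976), 574–589.

[13] RÖSCH, A., and F. TRÖLTZSCH: On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints. SIAM J. Control Optim. 46 (2007), 1098–1115.

[14] SABERI, A., STOORVOGEL, A. A., and P. SANNUTI: Internal and External Stabilization of Linear Systems with Constraints. Boston: Birkhäuser 2012.

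[15] SCHILLING, R. L., SONG, R., and Z. VONDRAČEK: Bernstein Functions, 2nd ed. Berlin: De Gruyter 2012.

[16] SERRIN, J.: A symmetry problem in potential theory. Arch. Rational Mech. Anal. 43 (1971), 304–318.

[17] TRÖLTZSCH, F.: On duality and the maximum principle for continuous linear programming problems. Z. Anal. Anwendungen 4 (1985), 525–535.

[18] TYNDALL, W. F.: A duality theorem for a class of continuous linear programming problems. J. Soc. Indust. Appl. Math. 13 (1965), 644–666.
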